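# Error bounds and maximal monotonicity for the precomposition with a linear operator in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a linear continuous mapping between reflexive Banach spaces and $T$ a maximal monotone operator. Boţ, Grad and Wanka proved that $A^*\circ T\circ A$ is maximal monotone under a global closedness condition on the Fitzpatrick function of $T$. We show that $A^*\circ T\circ A$ is maximal monotone if and only if its graph is nonempty and closed and each point of the graph satisfies either a local form of that condition or a local Hölder error bound whose primal and dual exponents obey $a+b>1$. For all $a,b>0$ with $a+b\le1$ the statement fails, already for an operator in the plane. If the error bound also controls the multipliers, with constants uniform on bounded parts of the graph, closedness need not be assumed. This extends the finite-dimensional theorem of Li, Rockafellar and Sun on piecewise polyhedral operators to a class of graphs with curved pieces.

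**Keywords.** Maximal monotone operator, Fitzpatrick function, constraint qualification, error bound, metric subregularity

## 1 Introduction

Let $X$ and $Y$ be reflexive Banach spaces, $A:X\to Y$ linear and continuous, and $T$ maximal monotone on $Y$. The operator $T_A=A^*\circ T\circ A$ is monotone, and its maximality requires a constraint qualification. The classical ones are generalized interior-point conditions (cf. [2], [15], [17], [22]). Boţ, Grad and Wanka ([4, Theorem 1]) replaced them by a weaker closedness condition $(CQ)$, which Boţ, Csetnek and Wanka ([3]) extended to arbitrary representative functions. Recently Li, Rockafellar and Sun ([14]) showed that in finite dimensions $\operatorname{Im}(A)\cap D(T)\ne\emptyset$ suffices when $T$ is piecewise polyhedral. Exact criteria are also known ([6], [18]), but they ask for a multiplier bound in every problem of a global family. For non-reflexive spaces, which we do not treat, see [5], [20] and the counterexample [21] to Rockafellar's sum conjecture.

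We give a constraint qualification of a different kind. If $y^*\in T(y)$ and the residual $d=\|Ax-y\|$ is small, then $(x,A^*y^*)$ looks like an approximate element of the graph of $T_A$. We ask that a true element lie within $O(d^a)$ in the first variable and $O(d^b)$ in the second. This is required only near points already known to be in the graph, and only for residuals in special directions. Theorem 1 states that, when the graph of $T_A$ is nonempty and closed, such bounds with $a+b>1$ give maximality. At any point the bound may be replaced by a local form of $(CQ)$.

Theorem 1 contains the theorem of [4], and its hypotheses are also necessary. Necessity is the easy part; the main contribution is that the error bound suffices, with a sharp threshold. The error bound follows from the interior-point condition of [15] and [22], and from piecewise polyhedrality in finite dimensions. It also holds in examples where neither of these applies and the closedness condition fails for every representative function.

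Lipschitz error bounds are standard qualifications in subdifferential calculus ([1], [13]). In finite dimensions one may expect to reach the case $a=b=1$ by combining that calculus with the coderivative test of [7]. That calculus relies on the Lipschitz rate, and we know of no earlier maximality criterion based on Hölder error bounds of this kind. Our proofs borrow the Fenchel duality argument of [2], [4] and [19], bounded approximations in the spirit of [10], and an iteration of Lyusternik–Graves type. We run this iteration in norms whose shape changes at every step, and localize it by Baire's theorem.

Section 2 collects the tools. Section 3 contains the main theorem, its sharpness and the case of a sum. Section 4 removes the closedness hypothesis under a stronger error bound, and Section 5 summarizes the results.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real reflexive Banach spaces, $A:X\to Y$ is linear and continuous, and $T:Y\to2^{Y^*}$ is maximal monotone. We write $D(\cdot)$ and $G(\cdot)$ for the domain and the graph of an operator, and abbreviate $G=G(T_A)$. For a closed convex set $C$, the symbols $\delta_C$, $\sigma_C$ and $N_C$ denote its indicator function, support function and normal cone operator. A *multiplier* of $(x,x^*)\in G$ is an element $y^*\in T(Ax)$ with $A^*y^*=x^*$.

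For $p=(x,x^*)$ and $p'=(x',x'^*)$ in $X\times X^*$ and $\lambda>0$ put

$$q(p)=\langle x^*,x\rangle,\qquad p\cdot p'=\langle x^*,x'\rangle+\langle x'^*,x\rangle,$$

$$\|p\|_\lambda^2=\lambda\|x\|^2+\lambda^{-1}\|x^*\|_*^2,\qquad r_\lambda(p)=\tfrac12\|p\|_\lambda^2+q(p).$$

The index is omitted when $\lambda=1$. One has $|p\cdot p'|\le\|p\|_\lambda\|p'\|_\lambda$ and $0\le r_\lambda(p)\le\|p\|_\lambda^2$. A pair $w$ is *monotonically related* to $G$ if $q(w-p)\ge0$ for all $p\in G$. We use the following known facts.

**Proposition 1.** *Let $S$ and $S'$ be maximal monotone on $X$.*

*(a)* ([18], [19]) *For all $w\in X\times X^*$ and $\lambda>0$ there is $p\in G(S)$ with $r_\lambda(p-w)=0$.*

*(b)* ([17]) *If $D(S)\cap\operatorname{int}D(S')\neq\emptyset$, then $S+S'$ is maximal monotone.*

*(c)* ([18]) *If $D(S)$ is bounded, then $S$ is surjective.*

*(d)* ([15], [22]) *$T_A$ is maximal monotone provided that*

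$$(CQ_Z)\qquad \textstyle\bigcup_{t>0}t\,(D(T)-\operatorname{Im}(A))\ \text{ is a closed linear subspace.}$$

Part (a) is Simons' form of Rockafellar's surjectivity theorem, applied to the norm $\sqrt\lambda\,\|\cdot\|$.

**Lemma 1.** *Let $u,v\in X\times X^*$ satisfy $r_\lambda(u)\le q(u+v)$. Then $\|u+v\|_\lambda\le4\|v\|_\lambda$. If moreover $r_\lambda(u)=0$, then $q(u+v)\le\|v\|_\lambda^2$.*

**Proof.** The hypothesis gives
$$\tfrac12\|u\|_\lambda^2\le u\cdot v+q(v)\le\|u\|_\lambda\|v\|_\lambda+\tfrac12\|v\|_\lambda^2,$$
so $\|u\|_\lambda\le(1+\sqrt2)\|v\|_\lambda$. If $r_\lambda(u)=0$, then
$$q(u+v)\le-\tfrac12\|u\|_\lambda^2+\|u\|_\lambda\|v\|_\lambda+\tfrac12\|v\|_\lambda^2\le\|v\|_\lambda^2.\qquad\square$$

The *Fitzpatrick function* of $T$ is
$$\varphi_T(y,y^*)=\sup\{\langle u^*,y\rangle+\langle y^*,u\rangle-\langle u^*,u\rangle:(u,u^*)\in G(T)\}.$$
Both $\varphi_T(y,y^*)$ and $\varphi_T^*(y^*,y)$ majorize $\langle y^*,y\rangle$, and each equals it exactly on $G(T)$. Every representative function of $T$ lies between these two (cf. [3], [9]). Put
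$$K=\{(A^*y^*,y,t):\varphi_T^*(y^*,y)\le t\}\subseteq X^*\times Y\times\mathbb R,\qquad \hat p=(x^*,Ax,\langle x^*,x\rangle)\ \text{ for }p=(x,x^*).$$
Then $\hat p\in K$ if and only if $p\in G$.

**Definition 1.** (cf. [4]) The set $K$ is *closed regarding* a set $Z$ if $K\cap Z=\operatorname{cl}(K)\cap Z$.

The condition of [4] is

$$(CQ)\qquad K\text{ is closed regarding }X^*\times\operatorname{Im}(A)\times\mathbb R.$$

It is used together with the assumption that $(x,y^*)\mapsto\varphi_T(Ax,y^*)$ is proper, which is automatic when $G\ne\emptyset$. The next lemma isolates the duality argument of [4].

**Lemma 2.** *Let $\Phi(x,y^*)=\varphi_T(Ax,y^*)$ be proper and put $h(x,x^*)=\Phi^*(x^*,Ax)$.*

*(a) One has $\hat p\in\operatorname{cl}(K)$ if and only if $h(p)\le q(p)$.*

*(b) One has $h(p)-q(p)\ge-q(p-p')$ for all $p\in X\times X^*$ and $p'\in G$.*

*(c) For every $w\in X\times X^*$ there is $p$ with $h(p)-q(p)+r(p-w)\le0$.*

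**Proof.** Part (a) follows from $\operatorname{epi}(\Phi^*)=\operatorname{cl}(K)$; see [11] or formula (3) in [4].

Let $f(x,x^*)=\inf\{\Phi(x,y^*):A^*y^*=x^*\}$. This function is proper and convex, it majorizes $q$, and it equals $q$ on $G$. Its conjugate with respect to the pairing $p\cdot p'$ is $h$. Hence $h(p)\ge p\cdot p'-q(p')$ for $p'\in G$, which is (b).

The function
$$g(p)=r(p-w)-q(p)=\tfrac12\|p-w\|^2-p\cdot w+q(w)$$
is convex and continuous, and $f+g\ge0$. The substitution $p'=w+e$ in the supremum defining $g^*$ gives $g^*(-p)=g(p)$. By Fenchel's duality theorem there is $p$ with $h(p)+g(p)\le0$, which is (c). $\square$

The last lemma of this section finds boundary points of a closed part of a maximal monotone graph, with a bound independent of $\lambda$.

**Lemma 3.** *Let $M$ be the graph of a maximal monotone operator on $X$ and let $F\subseteq M$ be closed. For all $p\in F$, $w\in M\setminus F$ and $\lambda>0$ there is $p_0\in F\cap\operatorname{cl}(M\setminus F)$ with $\|w-p_0\|_\lambda\le\sqrt2\,\|w-p\|_\lambda$.*

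**Proof.** Choose $\varepsilon>0$ with $8\varepsilon<\inf_{p'\in F}\|w-p'\|_\lambda$. Ekeland's principle ([8]) gives $p_0\in F$ such that, with $v=w-p_0$,
$$r_\lambda(v)\le r_\lambda(w-p),\qquad r_\lambda(v)\le r_\lambda(w-p')+\varepsilon\|p'-p_0\|_\lambda\quad\forall p'\in F.\tag{1}$$
Since $q(v)\ge0$, we get $\frac12\|v\|_\lambda^2\le r_\lambda(v)\le\|w-p\|_\lambda^2$. This is the required estimate.

Suppose that $p_0\notin\operatorname{cl}(M\setminus F)$. For $t\in(0,1)$, Proposition 1(a) gives $p_t\in M$ such that $u_t=p_t-p_0-tv$ satisfies $r_\lambda(u_t)=0$. As $q(u_t+tv)=q(p_t-p_0)\ge0$, Lemma 1 yields $\|p_t-p_0\|_\lambda\le4t\|v\|_\lambda$. Thus $p_t\in F$ for small $t$.

Write $w-p_t=(1-t)v+te$ with $e=-u_t/t$. We have the identity
$$q((1-t)v+te)=(1-t)q(v)+tq(e)-t(1-t)q(v-e).$$
Here $q(v-e)=t^{-2}q(p_t-p_0)\ge0$ and $r_\lambda(e)=0$. By convexity of the squared norm, $r_\lambda(w-p_t)\le(1-t)r_\lambda(v)$. Now (1) gives $r_\lambda(v)\le4\varepsilon\|v\|_\lambda$, so $\|v\|_\lambda\le8\varepsilon$. This contradicts the choice of $\varepsilon$. $\square$

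## 3 Maximal monotonicity under local constraint qualifications

By a *triple* we mean $(x,y,y^*)\in X\times Y\times Y^*$ with $y^*\in T(y)$. Its *pair* is $p=(x,A^*y^*)$ and its *residual* is $d=\|Ax-y\|$. If $d=0$, then $p\in G$.

**Definition 2.** Let $y_0^*\in Y^*$ and $\tau>0$. A triple is *$\tau$-aligned with $y_0^*$* if
$$\|y^*-y_0^*\|_*\le\tau\quad\text{and}\quad\langle y^*-y_0^*,Ax-y\rangle=\tau\|Ax-y\|.$$

### 3.1 Maximal monotonicity for $T_A$

We consider two conditions at a point $p_0\in G$. The first localizes $(CQ)$ and the second is the error bound.

$(LC)$ There is $\eta>0$ such that $K$ is closed regarding $\{\hat p:\|p-p_0\|\le\eta\}$.

$(EB)$ There are a multiplier $y_0^*$ of $p_0$ and $a,b,\tau,\kappa,\rho>0$ with $a+b>1$ such that the following holds. For each triple $\tau$-aligned with $y_0^*$ whose pair $p$ and residual $d$ satisfy $\|p-p_0\|\le\rho$ and $d\le\rho$, there is $(x',x'^*)\in G$ with
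$$\|x'-x\|\le\kappa d^{\,a},\qquad\|x'^*-A^*y^*\|_*\le\kappa d^{\,b}.\tag{2}$$

In particular, $(EB)$ holds if (2) is available for all triples near $(x_0,Ax_0,y_0^*)$, where $p_0=(x_0,A^*y_0^*)$. One multiplier is enough, all constants may depend on $p_0$, and nothing is required of the multipliers of $(x',x'^*)$.

**Lemma 4.** *If $(LC)$ holds at $p_0$, then every $w$ monotonically related to $G$ with $\|w-p_0\|\le\eta/4$ belongs to $G$.*

**Proof.** Take $p$ as in Lemma 2(c). By Lemma 2(b), $r(p-w)\le q(p-p_0)$, so Lemma 1 gives $\|p-p_0\|\le\eta$. Since $h(p)\le q(p)$, Lemma 2(a) and $(LC)$ give $p\in G$. Lemma 2(b) with $p'=p$ then shows $h(p)\ge q(p)$, whence $r(p-w)=0$. As $q(p-w)\ge0$, it follows that $w=p$. $\square$

For fixed $a,b\in(0,1]$ and $s\in(0,1]$ introduce the norm
$$|(x,x^*)|_s=\big(s^{-2a}\|x\|^2+s^{-2b}\|x^*\|_*^2\big)^{1/2}.$$
It equals $s^{-(a+b)/2}\|\cdot\|_\lambda$ for $\lambda=s^{b-a}$. With $m=\min\{a,b\}$ one has
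$$|p|_{s/2}\le2|p|_s,\qquad\|p\|\le s^m|p|_s.\tag{3}$$

**Lemma 5.** *Let $y_0^*$ be a multiplier of $p_0\in G$, let $w$ be monotonically related to $G$, and let $\tau>0$ and $s\in(0,1]$. There is a triple $\tau$-aligned with $y_0^*$ whose pair $p$ and residual $d$ satisfy*

*(a) $|p-p_0|_s\le4|w-p_0|_s$;*

*(b) $\tau d\le s^{a+b}|w-p_0|_s^2$;*

*(c) $|w-p'|_s\le4|p-p'|_s$ for all $p'\in G$.*

**Proof.** Let $B$ be the closed ball in $Y^*$ with center $y_0^*$ and radius $\tau$. Since $y_0^*\in D(T^{-1})\cap\operatorname{int}B$, the operator $T^{-1}+N_B$ is maximal monotone on $Y^*$. Its domain is bounded, so it is surjective. Its inverse $T^\tau$ is therefore maximal monotone with domain $Y$, and $A^*\circ T^\tau\circ A$ is maximal monotone by Proposition 1(d).

Put $\lambda=s^{b-a}$. By Proposition 1(a) there are $x\in X$ and $y^*\in T^\tau(Ax)$ such that $p=(x,A^*y^*)$ satisfies $r_\lambda(p-w)=0$. By the definition of $T^\tau$, there is $y\in T^{-1}(y^*)$ with $Ax-y\in N_B(y^*)$. This says exactly that $(x,y,y^*)$ is $\tau$-aligned with $y_0^*$.

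Writing $p_0=(x_0,A^*y_0^*)$, monotonicity of $T$ gives
$$q(p-p_0)=\langle y^*-y_0^*,Ax-y\rangle+\langle y^*-y_0^*,y-Ax_0\rangle\ge\tau d.$$
Lemma 1 with $u=p-w$ and $v=w-p_0$ yields (a) and (b). For $p'\in G$ we have $q(p'-w)\ge0$, so Lemma 1 with the same $u$ and $v=p'-p$ yields (c). $\square$

**Theorem 1.** *The operator $T_A$ is maximal monotone if and only if $G$ is nonempty and norm closed and every point of $G$ satisfies $(LC)$ or $(EB)$.*

**Proof.** Let $T_A$ be maximal monotone. Then $G$ is nonempty and closed. If $\hat p\in\operatorname{cl}(K)$, parts (a) and (b) of Lemma 2 show that $p$ is monotonically related to $G$. Hence $p\in G$ and $\hat p\in K$, so $(LC)$ holds at every point.

Conversely, assume the conditions and suppose that $G$ is properly contained in a maximal monotone graph $M$. The closed set
$$\Gamma=G\cap\operatorname{cl}(M\setminus G)$$
is nonempty by Lemma 3. By Lemma 4, no point of $\Gamma$ satisfies $(LC)$, so all of them satisfy $(EB)$.

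We first make the constants uniform. For rational $a,b\in(0,1]$ with $a+b>1$ and $n\in\mathbb N$, let $\Gamma_{a,b,n}$ consist of the points of $\Gamma$ at which $(EB)$ holds with these exponents, with $\kappa=n$ and $\rho=1/n$, and with some $\tau\ge1/n$. Exponents may be lowered when $d\le1$, so these countably many sets cover $\Gamma$. Baire's theorem provides $a$, $b$, $n$, a point $\bar p\in\Gamma$ and $\eta\in(0,1/n]$ such that
$$\{p\in\Gamma:\|p-\bar p\|\le\eta\}\subseteq\operatorname{cl}(\Gamma_{a,b,n}).\tag{4}$$

Put $L=17n$ and choose $s_0\in(0,1/n]$ with
$$4Ls_0^m\le\eta,\qquad nL^2s_0^{a+b-1}\le1.\tag{5}$$
This is where $a+b>1$ is used. Since $\bar p\in\Gamma$, there is $w\in M\setminus G$ with $|w-\bar p|_{s_0}<L$. Let $s_k=2^{-k}s_0$. We construct points $p_k\in\Gamma$ such that
$$|w-p_k|_{s_k}<L,\tag{6}$$
starting from $\bar p$.

Suppose that $p_k$ is given. By (3), (5) and (6), $\|p_k-\bar p\|\le2Ls_0^m\le\eta$. In view of (4) and the strict inequality in (6), we may assume that $p_k\in\Gamma_{a,b,n}$. Apply Lemma 5 at $p_k$ with $s=s_k$ and with the multiplier and the number $\tau\ge1/n$ supplied by $(EB)$. The resulting triple satisfies
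$$\|p-p_k\|\le4Ls_k^m\le1/n,\qquad d\le nL^2s_k^{a+b}\le s_k\le1/n.$$
Hence $(EB)$ gives $p'\in G$ with $|p-p'|_{s_k}\le\sqrt2\,n$. By Lemma 5(c), $|w-p'|_{s_k}\le4\sqrt2\,n$. Lemma 3 with $F=G$ and $\lambda=s_k^{b-a}$ now gives $p_{k+1}\in\Gamma$ with $|w-p_{k+1}|_{s_k}\le8n$. By (3),
$$|w-p_{k+1}|_{s_{k+1}}\le16n<L,$$
which completes the induction.

By (3) and (6), $p_k\to w$. As $G$ is closed, $w\in G$, a contradiction. $\square$

*Remark 1.* Theorem 1 contains [4, Theorem 1]. Indeed, let $\Phi$ be proper and let $(CQ)$ hold. Lemma 2(a) gives $G=\{p:h(p)\le q(p)\}$. This set is closed, and it is nonempty by Lemma 2(c). Condition $(LC)$ holds everywhere because $\hat p\in X^*\times\operatorname{Im}(A)\times\mathbb R$.

*Remark 2.* Fix two continuous, concave, increasing functions $\omega_1,\omega_2$ on $[0,\infty)$ that vanish only at $0$ and satisfy $\omega_1(s)\omega_2(s)=o(s)$ as $s\downarrow0$. Theorem 1 remains true with $\omega_1(d)$ and $\omega_2(d)$ in place of $d^a$ and $d^b$. In the proof, replace $s^a$, $s^b$ and $s^m$ by $\omega_1(s)$, $\omega_2(s)$ and their maximum. Concavity gives the first inequality in (3), and $s_0$ is chosen so that $nL^2\omega_1(s)\omega_2(s)\le s$ on $(0,s_0]$.

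The error bound on its own is weaker than the interior-point condition, and it is necessary at most points.

**Proposition 2.** *(a) If $(CQ_Z)$ holds, then $(EB)$ holds at every point of $G$.*

*(b) If $T_A$ is maximal monotone, then $(EB)$ holds on a dense relatively open subset of $G$.*

**Proof.** In both cases we find $\tau$ and $\rho$ for which all the triples occurring in $(EB)$ have $d=0$.

(a) Let $Z$ be the subspace in $(CQ_Z)$ and $y_0^*$ a multiplier of $p_0$. Suppose that for every $k\in\mathbb N$ there is a triple $(x_k,y_k,y_k^*)$, $k$-aligned with $y_0^*$, such that $\|p_k-p_0\|\le1$ and $0<d_k\le1$. Then $x_k$, $y_k$ and $A^*y_k^*$ are bounded, and
$$\langle y_k^*,y_k\rangle=\langle A^*y_k^*,x_k\rangle-kd_k-\langle y_0^*,Ax_k-y_k\rangle$$
is bounded above. By monotonicity, $\langle y_k^*,u\rangle$ is bounded above for each $u\in D(T)$, and hence for each $u\in Z$. The restrictions $y_k^*|_Z$ are therefore bounded in norm. But $Ax_k-y_k\in Z$, so alignment gives $\|(y_k^*-y_0^*)|_Z\|\ge k$, a contradiction.

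(b) Let $G_n$ be the set of points of $G$ having a multiplier of norm at most $n$. It is closed, by reflexivity and the maximality of $T$. By Baire's theorem, the union of the interiors of the $G_n$ relative to $G$ is dense in $G$.

Let $p_0\in G$ be such that all points of $G$ within distance $\eta$ of $p_0$ lie in $G_n$. Take a multiplier $y_0^*$ of norm at most $n$ and put $\tau=2n+1$. Consider a triple $\tau$-aligned with $y_0^*$ such that $\|p-p_0\|\le\eta/4$. Choose $p'\in G$ with $r(p'-p)=0$. By Lemma 1, $\|p'-p_0\|\le\eta$, so $p'$ has a multiplier $y'^*$ of norm at most $n$. Monotonicity of $T$ gives
$$0\ge q(p-p')\ge\langle y^*-y'^*,Ax-y\rangle\ge(\tau-2n)d=d.\qquad\square$$

The next two examples show that the assumptions of Theorem 1 are sharp. In both, $X=\mathbb R$, $Y=\mathbb R^2$ and $Ax=(x,0)$.

*Example 1 (the threshold).* Let $a,b>0$ with $a+b\le1$, and put $\alpha=1/a>1$. Take $T=N_C$ for $C=\{(s,t):t\ge|s|^\alpha\}$. Then $G=\{(0,0)\}$, which is closed but not maximal.

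Every triple has $y=(s,t)$ with $|s|^\alpha\le t\le d$, and
$$y^*=\mu(\alpha|s|^{\alpha-1}\operatorname{sgn}s,\,-1)\quad\text{for some }\mu\ge0.$$
Put $x'=0$ and $y'^*=(0,-\mu)\in T(0,0)$. For $d\le1$,
$$|x'-x|\le2d^{\,a},\qquad|A^*y'^*-A^*y^*|=\|y'^*-y^*\|\le\alpha\mu\,d^{\,b}.$$
So (2) holds for all triples with $\|y^*\|\le1$ and $d\le1$. Thus $a+b>1$ cannot be relaxed for any pair of positive exponents, and $o(s)$ cannot be replaced by $O(s)$ in Remark 2.

*Example 2 (closedness).* Let $T=\partial f$, where $f(s,t)=-2\sqrt{st}$ for $s,t\ge0$ and $f=+\infty$ elsewhere. Then $G=\{0\}\times(-\infty,0)$, which is neither closed nor maximal.

For every triple with $y=(s,t)$ and $y^*=(\mu,\nu)$ one has $y^*\in T(0,0)$ and $s=\nu^2t$. Taking $x'=0$ and $y'^*=y^*$ gives $|x'-x|\le(1+\nu^2)d$. Hence $(EB)$ holds everywhere with $a=b=1$.

We now show that $(EB)$ covers cases outside the interior-point, closedness and polyhedral conditions. In both examples $\varphi_T(y,y^*)=\varphi_T^*(y^*,y)$. So $T$ has only one representative function, and the freedom of choice offered by [3] does not help.

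*Example 3.* Let $X=\mathbb R^2$, $Y=\mathbb R^3$, $A(s,t)=(s,t,0)$ and $T=N_C$, where
$$C=\{(s,t,z):z\ge0,\ t\ge2/n-s/n^2-nz\ \ \forall n\in\mathbb N\}.$$
On $C_0=A^{-1}(C)$ the coordinate $t$ is positive and has infimum $0$. Thus $C$ is not polyhedral. However, near each point of $A(C_0)$ all but finitely many of the inequalities are redundant. Consequently $T_A=N_{C_0}$ has a closed graph, and Hoffman's lemma ([12]) gives $(EB)$ everywhere with $a=b=1$, as in the proof of Corollary 3 below.

Condition $(CQ_Z)$ fails, because $D(T)-\operatorname{Im}(A)$ is a half-space. Further, $\varphi_T(y,y^*)=\delta_C(y)+\sigma_C(y^*)$. For $x\in C_0$ and $x^*=(0,-1)$ we get $\Phi^*(x^*,Ax)=\sigma_{C_0}(x^*)=0$, so $(x^*,Ax,0)\in\operatorname{cl}(K)$. For each $z>0$, the coordinate $t$ is unbounded below on the corresponding slice of $C$, as one sees by letting $s\to\infty$. Hence $\sigma_C(0,-1,\mu)=+\infty$ for all $\mu$. So $(x^*,Ax,0)\notin K$, and $(CQ)$ fails.

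*Example 4.* Let $X=L^2(0,\infty)$ and $Y=L^2(\mathbb R)$, let $A$ be extension by zero, and let $Ty=\dot y$ on $H^1(\mathbb R)$. Then $T_A$ is the derivative on $H_0^1(0,\infty)$, and its graph is closed. The multiplier $y_0^*$ of any $p_0\in G$ vanishes on $(-\infty,0)$.

A $\tau$-aligned triple with $d>0$ satisfies $\|y^*-y_0^*\|=\tau$ and $Ax-y=\mu(y^*-y_0^*)$ for some $\mu>0$. On $(-\infty,0)$ this reads $-y=\mu\dot y$, which forces $y=0$ there. Hence $\|p-p_0\|\ge\|A^*(y^*-y_0^*)\|=\tau$, and $(EB)$ holds with any $\rho<\tau$.

On the other hand, $\varphi_T=\delta_{G(T)}$, so $(CQ)$ holds for $T$ exactly when it holds for $-T$. The operator $(-T)_A$ is not maximal, since it extends monotonically to $H^1(0,\infty)$. Therefore $(CQ)$ fails for $T$, and so does the stronger condition $(CQ_Z)$.

### 3.2 Maximal monotonicity for the sum of two operators

For a sum, the residual is the distance between the two points at which the operators are evaluated.

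**Theorem 2.** *Let $T_1$ and $T_2$ be maximal monotone on $X$, and let $G(T_1+T_2)$ be nonempty and norm closed. Assume that each point of this graph can be written as $(x_0,x_1^*+x_2^*)$, with $x_i^*\in T_i(x_0)$, in such a way that for some $a,b,\kappa,\rho>0$ with $a+b>1$ the following holds. Whenever $y_i^*\in T_i(y_i)$, $\|y_i-x_0\|\le\rho$ and $\|y_i^*-x_i^*\|_*\le\rho$ for $i=1,2$, there is $(x',x'^*)\in G(T_1+T_2)$ with*
$$\|x'-y_1\|\le\kappa\|y_1-y_2\|^a,\qquad\|x'^*-y_1^*-y_2^*\|_*\le\kappa\|y_1-y_2\|^b.$$
*Then $T_1+T_2$ is maximal monotone.*

**Proof.** We may assume $\rho\le1/2$ and $a,b\le1$. Take $Y=X\times X$ with the Euclidean product norm, $Ax=(x,x)$ and $T=T_1\times T_2$, so that $T_A=T_1+T_2$.

Consider a triple $\rho$-aligned with $(x_1^*,x_2^*)$ such that $\|x-x_0\|\le\rho/2$ and $d\le\rho/2$. The hypothesis applies to it, and $\|y_1-y_2\|\le2d$ and $\|x-y_1\|\le d$. This gives (2) with the constant $2\kappa+1$. Theorem 1 yields the conclusion. $\square$

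## 4 Maximal monotonicity without a closedness hypothesis

If the error bound also controls the multipliers, the iteration converges inside the graph of $T$, which is closed. We use the following condition at $p_0=(x_0,x_0^*)\in G$.

$(SEB)$ There are a multiplier $y_0^*$ of $p_0$, numbers $a,b,c,\rho\in(0,1]$ with $a+b>1$, and $\kappa>0$ such that the following holds. For each triple with $\|x-x_0\|\le\rho$, $\|y^*-y_0^*\|_*\le\rho$ and $d\le\rho$, there are $x'\in X$ and $y'^*\in T(Ax')$ with
$$\|x'-x\|\le\kappa d^{\,a},\qquad\|A^*(y'^*-y^*)\|_*\le\kappa d^{\,b},\qquad\|y'^*-y^*\|_*\le\kappa d^{\,c}.$$

It implies $(EB)$ with $\tau=\rho$.

### 4.1 Local maximality

**Theorem 3.** *Let $(SEB)$ hold at one point $p_0\in G$, and put $\theta=\min\{c,a+b-1\}$. There are $\varepsilon,C>0$, depending only on $a,b,c,\kappa,\rho$, with the following property. Every $w$ monotonically related to $G$ with $\|w-p_0\|\le\varepsilon$ belongs to $G$ and has a multiplier $y_w^*$ with*
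$$\|y_w^*-y_0^*\|_*\le C\|w-p_0\|^{\theta/\max\{a,b\}}.$$

**Proof.** We may assume $w\ne p_0$. Put
$$L=12\kappa,\qquad s_0=(\|w-p_0\|/L)^{1/\max\{a,b\}},\qquad s_k=2^{-k}s_0,\qquad\tau_k=L^2s_k^{a+b-1}.$$
Choose $\varepsilon$ so small that $\|w-p_0\|\le\varepsilon$ implies $s_0\le\rho$, $6Ls_0^m\le\rho$ and
$$\sum_{k\ge0}(\tau_k+\kappa s_k^c)\le\frac{L^2+\kappa}{1-2^{-\theta}}\,s_0^\theta\le\rho.\tag{7}$$
Then $|w-p_0|_{s_0}\le L$. We construct $p_k\in G$ with multipliers $y_k^*$ such that
$$|w-p_k|_{s_k}\le L,\qquad\|y_{k+1}^*-y_k^*\|_*\le\tau_k+\kappa s_k^c.$$

Given $p_k$ and $y_k^*$, apply Lemma 5 with $\tau=\tau_k$ and $s=s_k$. The resulting triple has $d\le s_k\le\rho$ and $\|y^*-y_k^*\|_*\le\tau_k$. By (7), $\|y^*-y_0^*\|_*\le\rho$. Moreover,
$$\|p-p_0\|\le\|p-p_k\|+\|p_k-w\|+\|w-p_0\|\le6Ls_0^m\le\rho.$$
Take $x'$ and $y'^*$ from $(SEB)$, and put $p_{k+1}=(x',A^*y'^*)$ and $y_{k+1}^*=y'^*$. The estimate for the multipliers is immediate. Lemma 5(c) and (3) give
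$$|w-p_{k+1}|_{s_{k+1}}\le8|p-p_{k+1}|_{s_k}\le8\sqrt2\,\kappa\le L.$$

Thus $p_k\to w$, and by (7) the sequence $y_k^*$ converges in norm to some $y_w^*$. As $G(T)$ is closed, $w\in G$ with multiplier $y_w^*$. The stated bound follows from the first inequality in (7). $\square$

**Corollary 1.** *Let $\operatorname{Im}(A)$ be closed and let $y_0^*$ be a multiplier of $p_0=(x_0,x_0^*)\in G$. Assume that for some $\kappa>0$ and $\gamma\in(1/2,1]$,*
$$\operatorname{dist}\big((y,y^*),\,G(T)\cap(\operatorname{Im}(A)\times Y^*)\big)\le\kappa\operatorname{dist}(y,\operatorname{Im}(A))^\gamma$$
*for all $(y,y^*)\in G(T)$ near $(Ax_0,y_0^*)$. Then $(SEB)$ holds at $p_0$ with $a=b=c=\gamma$. If $G$ is closed and such an estimate holds at each of its points, then $T_A$ is maximal monotone.*

**Proof.** For a triple near $(x_0,Ax_0,y_0^*)$ with $0<d\le1$, choose $(y',y'^*)\in G(T)$ with $y'\in\operatorname{Im}(A)$ within $2\kappa d^\gamma$ of $(y,y^*)$. Then $\|y'-Ax\|\le(2\kappa+1)d^\gamma$. The open mapping theorem gives $x'$ with $Ax'=y'$ and $\|x'-x\|\le C_A\|y'-Ax\|$, where $C_A$ depends only on $A$. This proves $(SEB)$, and the last assertion follows from Theorem 1. $\square$

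### 4.2 Uniform error bounds and curved pieces

**Corollary 2.** *Let $G\ne\emptyset$. Assume that for each bounded subset of $G$, condition $(SEB)$ holds at all its points with common constants $a,b,c,\kappa,\rho$. Then $T_A$ is maximal monotone.*

**Proof.** Let $p_k\in G$ converge to $w$. Then $w$ is monotonically related to $G$. Theorem 3 applies at all $p_k$ with the same $\varepsilon$, so $w\in G$. Thus $G$ is closed, and Theorem 1 applies. $\square$

Example 1 shows that $a+b>1$ is also sharp in Theorem 3 and Corollary 2. With $\alpha=2$ it shows that $\gamma>1/2$ is sharp in Corollary 1. Example 2 shows that uniformity cannot be dropped from Corollary 2.

**Corollary 3.** *Let $X$ and $Y$ be finite-dimensional and let $\pi:Y\to Y/\operatorname{Im}(A)$ be the quotient mapping. Assume that*
$$G(T)=\bigcup_{j=1}^N\{(\psi_j(\xi),\chi_j(\xi)):\xi\in P_j\},$$
*where the $P_j$ are convex polyhedra in Euclidean spaces and the mappings $\pi\circ\psi_j$ are affine. Assume also that there are $H>0$ and $a,b\in(0,1]$ with $a+b>1$ such that*
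$$\|\psi_j(\xi)-\psi_j(\xi')\|\le H\|\xi-\xi'\|^a,\qquad\|\chi_j(\xi)-\chi_j(\xi')\|_*\le H\|\xi-\xi'\|^b$$
*whenever $\xi,\xi'\in P_j$ and $\|\xi-\xi'\|\le1$. If $\operatorname{Im}(A)\cap D(T)\ne\emptyset$, then $T_A$ is maximal monotone.*

**Proof.** Consider a triple with $(y,y^*)=(\psi_j(\xi),\chi_j(\xi))$. Then $\|\pi\psi_j(\xi)\|\le d$. Each set $\pi\psi_j(P_j)$ is a polyhedron, hence closed. So there is $\rho>0$, independent of the triple, such that $d\le\rho$ forces $0\in\pi\psi_j(P_j)$.

Hoffman's lemma ([12]) then gives $\xi'\in P_j$ with $\pi\psi_j(\xi')=0$ and $\|\xi'-\xi\|\le C_1d$, where $C_1$ depends only on the data. Decrease $\rho$ so that $\rho\le1$ and $C_1\rho\le1$. The point $y'=\psi_j(\xi')$ lies in $\operatorname{Im}(A)$, and with $y'^*=\chi_j(\xi')$ we have
$$\|y'-Ax\|\le(HC_1^a+1)d^{\,a},\qquad\|y'^*-y^*\|_*\le HC_1^bd^{\,b}.$$
Choose $x'$ as in the proof of Corollary 1. Then $(SEB)$ holds at every point of $G$ with common constants and $c=b$. Corollary 2 applies. $\square$

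*Remark 3.* When all $\psi_j$ and $\chi_j$ are affine, Corollary 3 gives the maximality assertion of [14, Theorem 4.1(b)]. The use of Hoffman's lemma on finitely many pieces goes back to Robinson ([16]). In Corollary 3 only the component of $y$ transversal to $\operatorname{Im}(A)$ has to be affine, and this in a parametrization of one's choice.

## 5 Conclusions

In reflexive Banach spaces, once the graph of $A^*\circ T\circ A$ is nonempty and closed, its maximality can be checked locally at the points of that graph. At each point one may verify either a local version of the closedness condition of [4] or an error bound with exponents $a+b>1$. The threshold is sharp for every pair of positive exponents, and closedness of the graph cannot be omitted. An error bound that also controls the multipliers gives local maximality from information near a single point. If its constants are uniform on bounded parts of the graph, it gives maximality with no closedness hypothesis.
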